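# ALTERNATING PROXIMITY MAPS AND INVARIANT SETS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem of Cheney and Goldstein [1, Theorem 4]. Let $K_1$ and $K_2$ be nonempty closed convex sets in Hilbert space. Every point $x$ has a nearest point $P_ix$ in $K_i$ [2, p. 6]. This fact, which is needed to state the theorem, is the only one quoted in its proof. The theorem asserts that the iterates of $Q=P_1P_2$ converge to a fixed point if one set is compact, or if one is finite dimensional and the distance between the two is attained.

The proof rests on one remark: in any subset of $K_1$ which $Q$ carries into itself, a point nearest $K_2$ is fixed. Applied to $K_1$, the remark shows that orbits are bounded. Applied to the closure of an orbit, it produces the limit. The usual proofs, discussed at the end, need some sharpening of the inequality $\|P_ix-P_iy\|\le\|x-y\|$, whereas here the inequality itself suffices. The argument is complete with Theorem 2. Theorems 3 and 4 recover the companion results of [1] on fixed points and on polytopes.

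**Theorem 1.** *Let $K_1$ and $K_2$ be closed sets in a metric space such that each point $x$ has exactly one nearest point $P_ix$ in $K_i$, and put $Q=P_1P_2$. If $QS\subset S\subset K_1$, then every point of $S$ nearest $K_2$ is fixed by $Q$.*

**Proof.** Let $z$ be such a point. Since $Qz\in S$,
$$d(z,P_2z)=d(z,K_2)\le d(Qz,K_2)\le d(Qz,P_2z).$$
But $z\in K_1$, and $Qz$ is the only point of $K_1$ nearest $P_2z$. Hence $z=Qz$. ∎

**Corollary.** *Suppose also that $Q$ increases no distance. If the closure $S$ of $\{Qx,Q^2x,\dots\}$ is compact, then $Q^nx$ converges to a fixed point of $Q$.*

**Proof.** Since $Q$ is continuous and $K_1$ is closed, $QS\subset S\subset K_1$. The compact set $S$ has a point $z$ nearest $K_2$, and $z$ is fixed by Theorem 1. The numbers $d(Q^nx,z)$ are therefore nonincreasing, and their infimum is $0$ because $z\in S$. ∎

From now on the space is a real Hilbert space. (In a complex one, use the real part of the inner product.)

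**Lemma.** *If $p$ and $q$ are points of a convex set $K$ nearest $x$ and $y$ respectively, then $\|p-q\|\le\|x-y\|$. In particular, nearest points in $K$ are unique.*

**Proof.** For $u\in K$, the function $\|x-p-t(u-p)\|^2$ on $0\le t\le1$ is least at $t=0$. Its derivative there is nonnegative, so
$$(x-p,\,u-p)\le0.\tag{1}$$
From this and its counterpart for $y$ and $q$,
$$(x-p,\,q-p)\le0,\qquad (y-q,\,p-q)\le0.\tag{2}$$
Adding gives $\|p-q\|^2\le(x-y,\,p-q)\le\|x-y\|\,\|p-q\|$. ∎

**Theorem 2** (Cheney and Goldstein). *Let $K_1$ and $K_2$ be nonempty closed convex sets in Hilbert space. Suppose that* (a) *one of them is compact, or that* (b) *one of them is finite dimensional and their distance is attained. Then for every $x$ the sequence $Q^nx$ converges in norm to a fixed point of $Q=P_1P_2$.*

**Proof.** The distance is attained in case (a) as well: minimize over the compact set the distance to the other. Thus $K_1$ has a point $w$ nearest $K_2$, and $Qw=w$ by Theorem 1 with $S=K_1$. By the Lemma, $P_1$, $P_2$ and $Q$ increase no distance. Hence $Q^nx$ and $P_2Q^nx$ stay within $\|x-w\|$ of $w$ and $P_2w$ respectively.

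For $n\ge1$, one of these two bounded sequences lies in a compact or finite dimensional set, and so has compact closure. If the second has compact closure, so has the first, since $Q^{n+1}x=P_1(P_2Q^nx)$ and $P_1$ is continuous. The Corollary now applies. ∎

**Theorem 3.** *For any two nonempty closed convex sets $K_1$, $K_2$ in Hilbert space, the fixed points of $Q$ are exactly the points of $K_1$ nearest $K_2$.*

**Proof.** Nearest points are fixed by Theorem 1. Let $p$ be fixed and put $q=P_2p$, so that $p=P_1q$. For any $x\in K_1$ and $y\in K_2$, inequality (1) gives $(q-p,\,x-p)\le0$ and $(p-q,\,y-q)\le0$. These are again the inequalities (2), and so $\|p-q\|\le\|x-y\|$. ∎

**Theorem 4.** *If $K_1$ and $K_2$ are nonempty and each is an intersection of finitely many closed halfspaces of Euclidean space $E^m$, then their distance is attained. Hence every sequence $Q^nx$ converges to a point of $K_1$ nearest $K_2$.*

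**Proof.** The convex function $g(u,v)=\|u-v\|$ is to be minimized on $Z=K_1\times K_2$, a set defined in $E^{2m}$ by finitely many linear inequalities. For each subset $I$ of these, let $F_I$ be the linear manifold on which the members of $I$ hold with equality. If $F_I$ is nonempty, fix a point $w_I$ minimizing $g$ on it. There is one, because the image of $F_I$ under $(u,v)\mapsto u-v$ is a linear manifold in $E^m$ and has a point nearest the origin.

Let $z\in Z$. Among the points $z'\in Z$ with $g(z')\le g(z)$, take one at which the most inequalities hold with equality, and let $I$ be the set of these. The segment from $z'$ to $w_I$ lies in $F_I$, and $g\le g(z)$ along it by convexity. If $w_I$ were outside $Z$, the last point of the segment in $Z$ would satisfy a further equality, against the choice of $z'$. So $w_I\in Z$ and $g(w_I)\le g(z)$. The best of the finitely many points $w_I$ lying in $Z$ therefore minimizes $g$ on $Z$. Theorems 2 and 3 give the last assertion. ∎

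**Linear inequalities.** The application made in [1] follows. For a system $A\xi\le b$ of $m$ inequalities, take for $K_1$ the range of $A$, and let $K_2=\{y\in E^m:y\le b\}$. Then $d(A\xi,K_2)^2=\sum_i\max\{0,(A\xi)_i-b_i\}^2$. By Theorem 4 the iterates converge to a point $A\xi$ for which this sum is least. Such a $\xi$ solves the system if the system is consistent.

**Earlier proofs.** Three standard routes to Theorem 2 each pass through an additional estimate.

(i) In [1], the case of equality in the Lemma is analyzed in order to obtain $d(Qx,Q^2x)<d(x,Qx)$ for $x\in K_1$ not fixed. A subsequence argument then shows that cluster points are fixed.

(ii) The theory of firmly and strongly nonexpansive maps [3; 4; 5] uses estimates which imply $d(Qx,w)<d(x,w)$ when $w$ is fixed and $x$ is not.

(iii) The five-point method [6] and the proximal gradient method (see [7, Lemma 3.5 and §4.1]) use the inequality
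$$d(Qx,w)^2+d(Qx,K_2)^2\le d(x,w)^2+d(w,K_2)^2\qquad(w\in K_1).$$

The last two routes yield more than is proved here, such as weak convergence without compactness and rates for $d(Q^nx,K_2)$. The present proof is simpler in that it omits the additional estimate and the limiting argument built on it.

None of these estimates is concealed in the Corollary, for all three can fail under its hypotheses. Take the space consisting of $K_1=\{z_1,z_3,z_5\}$ and $K_2=\{z_2,z_4\}$. Let distinct points of the same set have distance $5$, let $d(z_i,z_{i+1})=10-i$, and let the two remaining distances be $10$. All nonzero distances lie between $5$ and $10$, so this is a metric. Nearest points are unique, and $P_1$ and $P_2$ increase no distance. Here $Qz_1=z_3$ and $Qz_3=Qz_5=z_5$, and each of (i), (ii), (iii) fails for $x=z_1$, $w=z_5$.

The ingredients are old, and the closest work is [1] itself. The Lemma, the computation in Theorem 3 and the last step of the Corollary are found there. So is the case $S=K_1$ of Theorem 1, with essentially the same proof. Finding a fixed point by minimizing over a compact set is familiar from the usual proof of Edelstein's theorem [8]. The Corollary is a relative of Zangwill's descent principle [9], from which it could also be deduced by way of cluster points. The proof of Theorem 4 is the active set argument of constrained least squares [10]. What is offered here is the observation that the argument for $S=K_1$ holds for every invariant subset, and so proves convergence when applied to the closure of an orbit. I know of no earlier proof of Theorem 2 that proceeds in this way.
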